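# Optimal Lower Confidence Bounds for the Number of Change-Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** The estimator SMUCE of Frick, Munk and Sieling returns a number of change-points which exceeds the true one with probability at most $\alpha$, whatever the signal. We ask how large a number with this guarantee can be in Gaussian regression.

For every signal we determine the answer up to constants that depend only on $\alpha$. It is an explicit functional of the errors of best approximation by step functions.

For a smooth trend $g$ the answer is asymptotic to $c\,(\int|g'|^{2/3})^{6/5}n^{2/5}$. The constant $c$ is given by an extremal problem, and it can be approached without knowing $g$. SMUCE stops at order $n^{1/3}$.

Finally, we consider $K$ vanishing jumps with $d$ different heights of order $\Delta$ and spacing $\lambda\asymp1/K$. All but $o(K)$ of them can be certified if and only if $n\lambda\Delta^2\gg K^{-1/(2d)}$. This is polynomially below the level $\log K$ needed to detect them all.

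## 1. Introduction

Suppose that the data follow the Gaussian regression model
$$Y_i=\mu_i+\varepsilon_i,\qquad i=1,\dots,n,$$
with independent standard normal errors and an unknown signal $\mu\in\mathbb R^n$. Let $K(\mu)=\#\{i:\mu_i\ne\mu_{i+1}\}$ be its number of change-points. Arbitrarily small jumps cannot be ruled out, so only lower confidence bounds for $K(\mu)$ are informative (cf. Donoho, 1988). We call an integer-valued statistic $L\ge0$ *honest* if
$$\mathbf P_\mu\big(L>K(\mu)\big)\le\alpha\qquad\text{for all }\mu\in\mathbb R^n. \tag{1.1}$$

Frick, Munk and Sieling (2014) show that the number $\hat K$ of jumps of SMUCE is honest. They also show that it reaches $K(\mu)$ when $n\lambda\Delta^2$ exceeds a multiple of $\log(1/\lambda)$. Here $n\lambda$ is the length of the shortest segment and $\Delta$ the size of the smallest jump. The guarantee (1.1) holds for all other signals too, and for these we ask

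(i) how large an honest bound can be,

(ii) whether this size can be reached without knowing the signal,

(iii) how much SMUCE and its successors lose.

### 1.1. The certifiable number

The natural benchmark is
$$K^*(\mu)=\max\big\{k:\ \mathbf P_\mu(L\ge k)\ge1-\alpha\ \text{ for some honest }L\big\}.$$
We call it the *certifiable number* of change-points. The bound $L$ may be tailored to $\mu$, but it must be honest for all signals. Thus $K^*$ plays the role of a power envelope.

Let $\sigma_m(\mu)$ be the Euclidean distance from $\mu$ to the signals with at most $m$ segments. Theorem 2.1 shows that $K^*$ is equivalent, with no logarithmic loss, to
$$\Psi(\mu)=\min_{k\ge0}\Bigg\{k+\bigg[\sum_{m>k}\Big(\frac{(\sigma_m(\mu)-1)_+^2}{m}\Big)^{2/3}\bigg]^{3/2}\Bigg\}. \tag{1.2}$$

### 1.2. Smooth trends

A staircase with $k$ steps misses a straight line by a squared error of order $n/k^3$ on each step. SMUCE rejects it only if a single step fits visibly badly, which requires $k\lesssim n^{1/3}$. The total error $n/k^2$ remains visible to a chi-square statistic with about $k$ degrees of freedom as long as $n/k^2\gg\sqrt k$. Hence for $k\ll n^{2/5}$ the data are too smooth to come from $k$ jumps. Theorem 2.3 shows that this rate is optimal and identifies the constant.

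### 1.3. Vanishing jumps

A similar gain occurs for step functions with many weak jumps, and it depends on the number $d$ of different jump heights. For a staircase with equal steps, almost all $K$ jumps can be certified once $n\lambda\Delta^2\gg K^{-1/2}$. For jumps $\pm\Delta$ the threshold is $K^{-1/4}$, and in general it is $K^{-1/(2d)}$ (Theorem 2.5). One multiscale bound attains all these thresholds. In the same regime, SMUCE and all methods that count significant intervals certify only $o(K)$ jumps (Proposition 2.6).

### 1.4. Literature and relation to earlier work

Honest bounds are also provided by Pein, Sieling and Munk (2017), Fryzlewicz (2024) and Jang and Walther (2024). Hore and Ramdas (2026) construct distribution-free ones. Optimal conditions for detecting individual jumps are due to Verzelen et al. (2023) and, with sharp constants, to Jang and Walther (2024). Davis and Walther (2026) weaken these conditions by passing to false discovery control. All these detection guarantees require the strength of a jump to diverge with the number of jumps. Li, Guo and Munk (2019) study the estimation risk of SMUCE beyond step functions. We know of no earlier study of $K^*$.

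The closest results concern lower confidence bounds for the number of non-zero coordinates of a normal mean (Cai, Jin and Low, 2007; Carpentier and Verzelen, 2019). At a single scale, our bound in Section 2.4 is essentially the estimator of Brennan, Korlakai Vinayak and Jamieson (2020). Their rate for two-point mixtures is the analogue of our case $d=1$. Canonne et al. (2022) give worst-case rates for testing whether a distribution is a histogram with $k$ bins. A truncated $2/3$-norm as in (1.2) appears in the instance-optimal identity test of Valiant and Valiant (2017).

Our proofs borrow unbalanced Haar bases (Fryzlewicz, 2007), summation arguments from nonlinear approximation (DeVore, 1998) and dithered quantization (Gray and Stockham, 1993). They also use quadratic tests obtained by convex duality (Ingster and Suslina, 2003; Juditsky and Nemirovski, 2016) and moment matching (Cai and Low, 2011; Wu and Yang, 2020).

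Two difficulties are specific to change-points. A single jump contributes to all scales at once, which we handle in Lemma 4.2. Moreover, altering one jump shifts all later levels, so that moments cannot be matched one jump at a time. We match them by permuting the jumps (Section 4.4).

## 2. Theory

Section 2.2 gives the order of $K^*$ for every signal. Sections 2.3 and 2.4 give sharp results for trends and for vanishing jumps, with bounds that do not depend on the signal. Section 2.5 compares them with existing methods. All proofs are in the supplement.

### 2.1. Notation

We fix $\alpha\in(0,1/2)$ and put $z=\Phi^{-1}(1-\alpha)$. The norm $\|\cdot\|$ is Euclidean for vectors and Hilbert–Schmidt for matrices and operators. Let $\mathcal S[k]=\{f\in\mathbb R^n:K(f)\le k\}$. Then
$$K^*(\mu)>k\iff\text{some test of }\mathcal S[k]\text{ against }\mu\text{ has both error probabilities at most }\alpha. \tag{2.1}$$
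Indeed, an honest $L$ gives the test $\{L>k\}$, and a test gives the honest bound $(k+1)\mathbf 1\{\text{reject}\}$.

Recall that $\hat K=\min\{K(f):T_n(Y,f)\le q\}$, where
$$T_n(Y,f)=\max_I\bigg(\frac{|\sum_{i\in I}(Y_i-f_i)|}{\sqrt{|I|}}-\sqrt{2\log\frac{en}{|I|}}\bigg)$$
and $I$ runs over the discrete intervals on which $f$ is constant. The threshold $q$ is the $(1-\alpha)$-quantile of a variable $M$ which has a continuous law and stochastically dominates $T_n(\varepsilon,0)$ for all $n$ (Frick et al., 2014, Sections 2.2 and 2.4).

### 2.2. The certifiable number of an arbitrary signal

**Theorem 2.1** (Order of the certifiable number). *There is a constant $C=C(\alpha)$ such that for all $n$ and all $\mu\in\mathbb R^n$*
$$C^{-1}\,\Psi(\mu/C)\le K^*(\mu)\le C\,\Psi(C\mu).$$

The factor inside $\Psi$ is a constant change of the signal-to-noise ratio. The proof shows that one linear and one quadratic statistic always suffice for the lower bound. The upper bound restricts every honest method, as in the following example.

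**Corollary 2.2** (Bounded variation). *If $\sum_i|\mu_{i+1}-\mu_i|\le V$, then $K^*(\mu)\le C(\alpha)(1+nV^2)^{2/5}$.*

### 2.3. Exact asymptotics for smooth trends

For a step function $F$ on $[0,1)$, let $\#J(F)$ be its number of jumps and let
$$\bar F(u)=F(u)-u-\int_0^1(F(v)-v)\,dv$$
be its centred deviation from the identity. Define the universal constant
$$\kappa=\inf\ \big(\mathbf E\,\#J(F)+2\big)^5\int_0^1\!\!\int_0^1\big(\mathbf E\,\bar F(u)\bar F(v)\big)^2\,du\,dv .$$
The infimum is over random step functions with bounded values and a bounded number of jumps. It measures how well a random staircase can imitate a line, and it satisfies $10^{-4}\le\kappa\le1/90$.

**Theorem 2.3** (Smooth trends). *Let $\mu_i=g(i/n)$ for a non-constant $g\in C^1[0,1]$, and put $\Lambda=\int_0^1|g'|^{2/3}$. Then*
$$K^*(\mu)=(1+o(1))\Big(\frac{\kappa}{8z^2}\Big)^{1/5}\Lambda^{6/5}\,n^{2/5}.$$
*For every $\delta>0$ there are honest bounds $L_n$, not depending on $g$, such that for every such $g$ and all large $n$*
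$$\mathbf P_\mu\big(L_n\ge(1-\delta)K^*(\mu)\big)\ge1-\alpha .$$

Shifting the data shows that $|K^*(\mu+u)-K^*(\mu)|\le K(u)$. The formula for $K^*$ therefore also holds for a fixed step function plus a trend, the model which Frick et al. (2014) use to examine robustness.

### 2.4. A multiscale bound for vanishing jumps

We keep the principle of SMUCE and take the smallest number of jumps that passes a family of tests. The new tests use the empirical distribution of local contrasts in place of their maximum.

A *system* $s=(r,b,o)$ consists of an integer $r\ge3$, a power of two $b$ and an offset $o\in\{0,\dots,r-1\}$. Its *windows* are the discrete intervals $(ob+(j-1)rb,\ ob+jrb]$, $j\in\mathbb Z$, that lie in $\{1,\dots,n\}$. Let $N$ be their number. Systems with $N=0$ are ignored. For window $j$ put
$$Z_j=(2b)^{-1/2}\big(\text{sum of its last }b\text{ observations}-\text{sum of its first }b\text{ observations}\big).$$
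The $Z_j$ are independent with laws $\mathcal N(\theta_j,1)$, and at most $K(\mu)$ of the $\theta_j$ are non-zero.

The system $s$ *accepts* $k$ if some measure $G$ on $\mathbb R$ with total mass $N$ and $G(\mathbb R\setminus\{0\})\le k$ satisfies
$$\sup_y\Big|\#\{j:Z_j\le y\}-\int\Phi(y-\theta)\,G(d\theta)\Big|\le x_{s,k}\sqrt N .$$
These constraints are linear in $G$. The critical values are
$$x_{s,k}=4+\sqrt{\tfrac12\log(1/w_{s,k})},\qquad w_{s,k}=\frac{\alpha}{2r^3\big(1+|\log_2(b(k+1)/n)|\big)^2}.$$
This calibration favours the scale $n/(k+1)$, which avoids a $\log\log$ loss. Let $\tilde K$ be the smallest $k<n$ accepted by all systems, and $\tilde K=n$ if there is none.

**Proposition 2.4** (Overestimation bound). *$\tilde K$ is honest for every $n$.*

Fix a set $\mathcal A\subset\mathbb R\setminus\{0\}$ with $d$ elements. Let $\mathcal S^{(n)}$ consist of the signals with exactly $K_n$ change-points, all jumps in $\Delta_n\mathcal A$, and all segments of length at least $n\lambda_n\in\mathbb N$. We assume, for some $c>0$, that
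$$K_n\to\infty,\qquad n\lambda_n\to\infty,\qquad c\le(K_n+1)\lambda_n\le1,\qquad \eta_n^2:=n\lambda_n\Delta_n^2\to0. \tag{2.2}$$
A sequence of bounds $L_n$ *exhausts* $\mathcal S^{(n)}$ if for every $\delta>0$
$$\inf_{\mu\in\mathcal S^{(n)}}\mathbf P_\mu\big(L_n\ge(1-\delta)K_n\big)\to1 .$$

**Theorem 2.5** (Vanishing jumps). *Assume (2.2).*

1. *If $K_n^{1/(2d)}\eta_n^2\to\infty$, then $\tilde K$ exhausts $\mathcal S^{(n)}$.*
2. *Otherwise no sequence of honest bounds exhausts $\mathcal S^{(n)}$.*
3. *If $K_n^{1/2}\eta_n^2\to\infty$, then $K^*(\mu)/K_n\to1$ uniformly on $\mathcal S^{(n)}$.*

The threshold depends on $\mathcal A$ only through its cardinality. The bound $\tilde K$ uses none of $\mathcal A,K_n,\lambda_n,\Delta_n$, whereas the bounds in (2) may use all of them. By (3), not knowing the signal leaves the threshold unchanged for $d=1$ and costs a power of $K_n$ for $d\ge2$.

### 2.5. Comparison with localizing methods

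Consider a method that reports disjoint intervals such that, for every signal, with probability at least $1-\alpha$ the signal is non-constant on each of them. The number of reported intervals is honest, and we call it an *interval count*. The bounds of Fryzlewicz (2024) and Jang and Walther (2024) are of this type.

**Proposition 2.6.**

1. *In the setting of Theorem 2.3, $\mathbf P_\mu(\hat K\le a_nn^{1/3})\ge1-\alpha-o(1)$ whenever $a_n\to\infty$.*
2. *Assume (2.2), and let $L$ be $\hat K$ or any interval count. There is a sequence $k_n=o(K_n)$ with $\mathbf P_\mu(L\le k_n)\ge1-\alpha-o(1)$ uniformly on $\mathcal S^{(n)}$.*

## 3. Discussion

### 3.1. The noise model

The gains come from small changes in the distribution of many contrasts. They rely on independent Gaussian errors with known variance, and a slight misspecification can invalidate the tests. We do not treat other exponential families or dependent errors.

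### 3.2. Constants and computation

We do not know $\kappa$ in closed form, and the quadratic form behind Theorem 2.3 is obtained from a separation argument. The bound $\tilde K$ is explicit, but its critical values are conservative, and we make no claim about moderate sample sizes. The maximum of $\hat K$ and $\tilde K$, each at level $\alpha/2$, is honest and keeps the power of SMUCE for strong jumps.

## 4. Supplement: proofs

Constants $C$ may change from line to line. In Section 4.2 they depend at most on $\alpha$. Later they may depend on quantities that stay fixed as $n\to\infty$.

### 4.1. Estimates for Gaussian mixtures

The standard normal density $\varphi$ on $\mathbb R^m$ satisfies $\int\varphi(y-x)\varphi(y-x')/\varphi(y)\,dy=e^{\langle x,x'\rangle}$. Let $f$ be a random signal, $\bar{\mathbf P}$ the resulting law of $Y$, and $R,R'$ independent copies of $f-\mu$. Then
$$1+\chi^2(\bar{\mathbf P},\mathbf P_\mu)=\mathbf E\,e^{\langle R,R'\rangle}. \tag{4.1}$$

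**Lemma 4.1.** *Let $X_0,X_1$ be bounded random vectors in $\mathbb R^m$ whose mixed moments agree up to order $p-1\ge1$. As $\eta\to0$, the $\chi^2$-divergence between the laws of $\eta X_0+\varepsilon$ and $\eta X_1+\varepsilon$ is $O(\eta^{2p})$.*

*Proof.* After a common shift both vectors are centred. Let $h_0,h_1$ be the two densities. Jensen's inequality gives $h_1\ge\varphi\exp(-\eta^2\mathbf E\|X_1\|^2/2)$. Expanding the exponential in the identity above gives
$$\int\frac{(h_0-h_1)^2}{\varphi}=\sum_{l\ge p}\frac{\eta^{2l}}{l!}\big\|\mathbf EX_0^{\otimes l}-\mathbf EX_1^{\otimes l}\big\|^2=O(\eta^{2p}).\qquad\square$$

### 4.2. Proof of Theorem 2.1 and Corollary 2.2

Given a discrete interval split into two subintervals, its *Haar vector* is the unit vector that vanishes outside the interval, is constant on both parts and sums to zero. It has at most three change-points. We write
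$$S_k(\rho)=\sum_{m>k}\Big(\frac{(\sigma_m(\mu)-\rho)_+^2}{m}\Big)^{2/3},\qquad\text{so that}\qquad\Psi(\mu/\rho)=\min_k\big\{k+\rho^{-2}S_k(\rho)^{3/2}\big\}.$$
Since $\Psi(t\mu)$ is non-decreasing in $t>0$, it suffices to prove each inequality with $\Psi(\mu/\rho)$ for some $\rho=\rho(\alpha)$.

The main step describes the mean of a random step function with small covariance.

**Lemma 4.2.** *Let $f$ be a random element of $\mathcal S[k]$ with finitely many values and covariance matrix $\Gamma$. Then $\mathbf Ef=u+\sum_I\theta_I\psi_I$, where $K(u)\le2k$, the $\psi_I$ are orthonormal Haar vectors, and*
$$\sum_I|\theta_I|^{4/3}\le C\,(k\|\Gamma\|)^{2/3}.$$

*Proof. Step 1: the basis.* The numbers $\pi_i=\mathbf P(f_i\ne f_{i+1})$ sum to at most $k$. Going from left to right, cut between $i$ and $i+1$ whenever their sum since the last cut exceeds $1/2$. There are at most $2k$ cuts, and on each resulting block $f$ is constant with probability at least $1/2$.

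Halve each block repeatedly, as evenly as possible. The intervals of length at least two that arise are the *nodes* of a binary forest. Let $\psi_I$ be the Haar vector of the node $I$, and put $f_I=\langle f,\psi_I\rangle$ and $\theta_I=\mathbf Ef_I$. Let $u$ be the blockwise average of $\mathbf Ef$. This gives the asserted expansion.

By Cauchy–Schwarz, $\theta_I^2\le\mathbf P(f_I\ne0)\,\mathbf Ef_I^2\le\frac12\mathbf Ef_I^2$. Hence $\mathbf Ef_I^2\le2\psi_I^\top\Gamma\psi_I$, and
$$\sum_I(\mathbf Ef_I^2)^2\le4\|\Gamma\|^2. \tag{4.2}$$
Write $I\sim J$ if the nodes are nested or equal, and $d(I,J)$ for the number of generations between them. If $J\subset I$, then $|J|\le2^{1-d(I,J)}|I|$.

*Step 2: a bound for each realization.* We construct weights $\chi_I=\chi_I(f)\ge0$ with
$$\sum_I\chi_I\le Ck,\qquad f_I^2\le C\chi_I\sum_{J\sim I}2^{-3d(I,J)/4}f_J^2. \tag{4.3}$$
Call a node *active* if $f$ is not constant on it. For inactive nodes $f_I=0$, and we put $\chi_I=0$. Call an active node *special* if $f$ jumps at its splitting point or if both children are active. For special nodes put $\chi_I=1$.

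At most $k$ nodes have a jump at the splitting point, and they include all minimal active nodes. So at most $k$ nodes have two active children, and at most $2k$ nodes are special. The other active nodes form at most $2k$ chains $I_1\supset\dots\supset I_p$. Here $I_{l+1}$ is the only active child of $I_l$, and $I_{p+1}$ is special.

Fix a chain. Within $I_1$, the signal equals a constant $A$ to the left of $I_{p+1}$ and a constant $B$ to its right. Let $c_l\in\{A,B\}$ be its value on $I_l\setminus I_{l+1}$, and put $D_l=\sum_{i\in I_l}(f_i-c_l)$. Then $|f_{I_l}|$ equals $|D_l|/\sqrt{|I_l|}$ up to a factor between $2^{-1/2}$ and $2^{1/2}$, and
$$D_{l+1}-D_l=|I_{l+1}|\,(c_l-c_{l+1}),\qquad l<p.$$
Let $a\le p$ be maximal with $c_1=\dots=c_a$. For $l\le a$ we have $D_l=D_a$. If $a<p$, then $|A-B|=|D_{a+1}-D_a|/|I_{a+1}|$, and for $l>a$
$$|D_l|\le|D_p|+2|I_l|\,|A-B|\le|D_p|+\frac{2|I_l|}{|I_{a+1}|}\big(|D_a|+|D_{a+1}|\big).$$
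With $\mathcal P=\{a,a+1,p\}\cap[1,p]$, both cases give
$$|f_{I_l}|\le C\sum_{j\in\mathcal P}2^{-|l-j|/2}|f_{I_j}|.$$
Put $\chi_{I_l}=\sum_{j\in\mathcal P}2^{-|l-j|/4}$. These weights have a bounded sum along the chain, and Cauchy–Schwarz yields (4.3).

*Step 3: averaging.* Put $W_I=\sum_{J\sim I}2^{-3d(I,J)/4}\mathbf Ef_J^2$. By (4.3) and Cauchy–Schwarz, $\theta_I^2\le C\,W_I\,\mathbf E\chi_I$.

Summation over the descendants $j$ generations below a node is an operator of norm at most $2^{j/2}$ on $\ell^2$. Its adjoint is evaluation at the $j$-th ancestor. Since $\sum_j2^{-3j/4}2^{j/2}<\infty$, (4.2) implies $\sum_IW_I^2\le C\|\Gamma\|^2$. By Hölder's inequality,
$$\sum_I|\theta_I|^{4/3}\le C\Big(\sum_I\mathbf E\chi_I\Big)^{2/3}\Big(\sum_IW_I^2\Big)^{1/3}\le C(k\|\Gamma\|)^{2/3}.\qquad\square$$

*Proof of the lower bound in Theorem 2.1.* Put $k=K^*(\mu)$ and $\rho=64/\alpha$. We claim that some random $f\in\mathcal S[k]$ with finitely many values satisfies, with $R=f-\mu$,
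$$\|\mathbf ER\|^2+\|\mathbf ERR^\top\|^2\le\rho^2. \tag{4.4}$$
Otherwise the convex hull of the pairs $(R,RR^\top)$ can be separated from the ball of radius $\rho$. This gives a vector $v$ and a symmetric matrix $Q$, both of norm at most one, with
$$\langle v,R\rangle+R^\top QR\ge\rho\qquad\text{for all }f\in\mathcal S[k].$$
We may replace $Q$ by its positive part. Reject $\mathcal S[k]$ if both
$$\langle v,Y-\mu\rangle\le\rho/4\qquad\text{and}\qquad(Y-\mu)^\top Q(Y-\mu)-\operatorname{tr}Q\le\rho/4 .$$
We bound the errors by Chebyshev's inequality. Under $\mu$ the test fails to reject with probability at most $48/\rho^2\le\alpha$. Under $f\in\mathcal S[k]$ there are two cases.

- If $\langle v,R\rangle\ge\rho/2$, the test rejects with probability at most $16/\rho^2\le\alpha$.
- Otherwise the second statistic has mean $\tau=R^\top QR\ge\rho/2$ and variance at most $2+4\tau$. The test then rejects with probability at most $4(2+4\tau)/\tau^2\le\alpha$.

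This contradicts (2.1) and proves (4.4).

Apply Lemma 4.2 to this $f$, noting that $\|\Gamma\|\le\|\mathbf ERR^\top\|\le\rho$. Let $a_1\ge a_2\ge\cdots$ be the ordered values $|\theta_I|$. Keeping the $j-1$ largest terms and using $\|\mathbf ER\|\le\rho$, we get
$$(\sigma_m(\mu)-\rho)_+^2\le\sum_{i\ge j}a_i^2\qquad\text{for }m\ge2k+3j-2 .$$
Grouping the indices dyadically gives
$$S_{2k}(\rho)\le3\sum_{j\ge1}\Big(\frac1j\sum_{i\ge j}a_i^2\Big)^{2/3}\le3\sum_{h\ge0}2^{h/3}\sum_{l\ge h}2^{2l/3}a_{2^l}^{4/3}\le C\sum_l2^la_{2^l}^{4/3}\le C\sum_ia_i^{4/3}\le Ck^{2/3}.$$
Hence $\Psi(\mu/\rho)\le Ck$. $\square$

*Proof of the upper bound in Theorem 2.1.* Put $\beta=(1-2\alpha)/3$ and choose $\rho>0$ with $e^{5\rho^2}-1\le\beta^2$. Let $k$ attain the minimum in $\Psi(\mu/\rho)$. We construct a random signal with few jumps which is hard to distinguish from $\mu$.

*Step 1: the basis.* List the change-points of best approximations of $\mu$ with at most $1,2,4,\dots$ segments, in this order and without repetitions. Append all unused positions. Inserting these cuts one at a time splits one interval at each step. The corresponding Haar vectors $\psi_1,\dots,\psi_{n-1}$ and the constant unit vector $\psi_0$ form an orthonormal basis.

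Put $\theta_i=\langle\mu,\psi_i\rangle$, with $\theta_i=0$ for $i\ge n$, and $t_i=\sum_{l\ge i}\theta_l^2$. The approximation with $2^j$ segments lies in the span of the $\psi_i$ with $i\le2^{j+1}-2$. Therefore $t_i\le\sigma_{\lceil i/4\rceil}^2(\mu)$ for $i\ge1$.

Let $i_1$ be the first index above $8k$ with $t_{i_1}\le4\rho^2$. Put
$$\mathcal I=\{i:8k<i<i_1,\ \theta_i\ne0\},\qquad V=\sum_{i\in\mathcal I}|\theta_i|^{4/3}.$$
If $\mathcal I$ is not empty, then every $1\le a<i_1$ has $t_a>4\rho^2$, and hence $t_a\le4(\sigma_{\lceil a/4\rceil}(\mu)-\rho)_+^2$. Using $\sum_{i/2<a\le i}1/a\ge1/2$ and Hölder's inequality, we obtain
$$V\le2\sum_{4k<a<i_1}\frac1a\sum_{i=a}^{2a-1}|\theta_i|^{4/3}\le2\sum_{4k<a<i_1}\Big(\frac{t_a}{a}\Big)^{2/3}\le C\,S_k(\rho).$$
If $\mathcal I$ is empty, the bound $V\le CS_k(\rho)$ is trivial.

*Step 2: random thinning.* For $i\in\mathcal I$ put $p_i=\min\{1,|\theta_i|^{4/3}V^{1/2}/\rho\}$. Then
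$$\sum_ip_i\le V^{3/2}/\rho,\qquad\sum_{i:\,p_i<1}\theta_i^4/p_i^2\le\rho^2 .$$
Define independent variables $\xi_i$ as follows.

- If $p_i=1$, let $\xi_i=\theta_i$.
- If $|\theta_i|\le p_i<1$, let $\xi_i=\theta_i/p_i$ with probability $p_i$ and $\xi_i=0$ otherwise.
- If $p_i<\min\{1,|\theta_i|\}$, let $\xi_i=0$.

Put $f=\sum_{i\le8k}\theta_i\psi_i+\sum_{i\in\mathcal I}\xi_i\psi_i$ and $R_i=\xi_i-\theta_i$. In the second case $R_i$ is centred, $|R_i|\le1$ and $\mathbf ER_i^2\le\theta_i^2/p_i$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ then gives $\mathbf Ee^{R_iR_i'}\le\exp(\theta_i^4/p_i^2)$. The same bound holds in the third case, where $\theta_i^2\le\theta_i^4/p_i^2$. By (4.1),
$$\chi^2(\bar{\mathbf P},\mathbf P_\mu)\le e^{t_{i_1}+\rho^2}-1\le\beta^2,$$
so the total variation distance is at most $\beta$.

By Markov's inequality, $K(f)\le\bar k:=8k+3V^{3/2}/(\rho\beta)$ with probability at least $1-\beta$. Every honest $L$ thus satisfies $\mathbf P_\mu(L>\bar k)\le\alpha+2\beta<1-\alpha$. Hence $K^*(\mu)\le\bar k\le C\Psi(\mu/\rho)$. $\square$

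*Proof of Corollary 2.2.* Cutting whenever the accumulated variation exceeds $V/m$ shows that $\sigma_m(\mu)\le\sqrt n\,V/m$. Hence $\Psi(C\mu)\le k+C'nV^2k^{-3/2}$ for all $k\ge1$. Take $k=\lceil(1+nV^2)^{2/5}\rceil$. $\square$

### 4.3. Proof of Theorem 2.3

**Bounds on $\kappa$.** Divide $[0,1)$ into $m$ equal cells. In each cell, independently, let $F$ jump from the left to the right endpoint value at a uniformly distributed position. Then $F(u)-u$ is centred, and on each cell it has the covariance of a rescaled Brownian bridge. Its covariance operator has squared norm $m^{-5}/90$. Subtracting the average does not increase this norm, so letting $m\to\infty$ gives $\kappa\le1/90$.

Conversely, let $\mathbf E\,\#J(F)=k<m$. On a cell without a jump, $\bar F$ has squared inner product $1/(12m^3)$ with the centred linear function of unit norm on that cell. Hence $\|\mathbf E\,\bar F\otimes\bar F\|^2\ge(m-k)^2/(144m^7)$. The choice $m=\lfloor7(k+2)/5\rfloor$ gives $\kappa\ge(2/5)^2(5/7)^7/144>10^{-4}$.

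**Upper bound.** Take an admissible random $F$, and put $p=\mathbf E\,\#J(F)+2$ and $\gamma=\|\mathbf E\,\bar F\otimes\bar F\|$. Extend $\bar F$ periodically and let $X(u)=\bar F(u+U)$, with $U$ independent and uniform on $[0,1]$. The process $X$ is bounded, centred and stationary. The map $u\mapsto u+X(u)$ is a step function with at most $p-1$ expected jumps per unit length. The covariance function $c$ of $X$ is continuous and periodic, and $\int_0^1c^2\le\gamma^2$ by Jensen's inequality.

Fix $\delta>0$ and $x$ with $x^5>\gamma^2\Lambda^6/(8z^2)$. For a small $\beta>0$ put $s=\max\{|g'|,\beta\}$ and $\Lambda_\beta=\int s^{2/3}$. Divide $(0,1]$ into $B=\lceil xn^{2/5}\rceil$ blocks with equal integrals of $s^{2/3}$. Let $h_b$ be their lengths, and define $s_b$ by $s_b^{2/3}h_b=\Lambda_\beta/B$. With independent copies $X_b$ of $X$, set
$$f_i=\mu_i+s_bh_b\,X_b\big(\mu_i/(s_bh_b)\big)\qquad\text{for }i/n\text{ in block }b.$$
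The restrictions $R_b$ of $f-\mu$ to the blocks are independent and centred. They satisfy $\|R_b\|^2\le C\omega$, where
$$\omega=ns_b^2h_b^3=n(\Lambda_\beta/B)^3,\qquad B\omega^2\to\Lambda_\beta^6/x^5.$$

The variation of $g$ on block $b$ is at most $(1+o(1))s_bh_b$. So the expected number of jumps of $f$ inside the block is at most $p-1+o(1)$. Call a block *regular* if $|g'|\ge\beta$ on all of it. The proportion of irregular blocks is $O(\beta^{2/3})+o(1)$. On regular blocks $g$ is monotone, so the number of jumps is bounded. We apply the law of large numbers to the regular blocks and Markov's inequality to the others. This gives
$$\mathbf P\big(K(f)>(1+\delta)pB\big)=O(\beta^{2/3})+o(1). \tag{4.5}$$

Let $\Gamma_b$ be the covariance matrix of $R_b$. On regular blocks, Riemann sums give $\|\Gamma_b\|^2=\omega^2(\int_0^1c^2+o(1))$ uniformly. On all blocks $\|\Gamma_b\|\le C\omega$, with $C$ independent of $\beta$ for large $n$. Hence there is $v_0<2z$ such that, for all small $\beta$,
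$$\limsup_n v_n^2\le v_0^2,\qquad\text{where }v_n^2=\tfrac12\sum_b\|\Gamma_b\|^2 .$$

Under $\mathbf P_\mu$, the likelihood ratio of $\bar{\mathbf P}$ is the product of the independent variables $\ell_b=\mathbf E_R\exp(\langle R_b,\varepsilon\rangle-\|R_b\|^2/2)$. They have mean one, and by (4.1) their variances are $\frac12\|\Gamma_b\|^2+O(\omega^3)$. Since $R_b$ is centred,
$$\ell_b-1=\mathbf E_R\big[e^{\langle R_b,\varepsilon\rangle-\|R_b\|^2/2}-1-\langle R_b,\varepsilon\rangle\big],$$
and Jensen's inequality gives $\mathbf E(\ell_b-1)^4=O(\omega^4)$. Along any subsequence with $v_n\to v$, Lyapunov's theorem and a Taylor expansion show that $\sum_b\log\ell_b$ converges in law to $\mathcal N(-v^2/2,v^2)$. The error probabilities of any test between $\bar{\mathbf P}$ and $\mathbf P_\mu$ therefore sum to at least
$$\mathbf E\min\Big\{1,\prod_b\ell_b\Big\}\ge2\Phi(-v_0/2)-o(1).$$
Now $2\Phi(-v_0/2)>2\alpha$. For small $\beta$, (4.5) and (2.1) imply $K^*(\mu)\le(1+\delta)pB$ for all large $n$. Optimizing over $\delta$, $x$ and $F$ proves the upper bound.

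**Lower bound and adaptation.** Fix an integer $p\ge3$ and $\delta\in(0,1/2)$. Put $\gamma=\sqrt\kappa\,p^{-5/2}$.

*Step 1: a quadratic form.* For a step function $F$ let
$$a(F)=\gamma\Big(\frac72-\frac{5(\#J(F)+2)}{2p}\Big).$$
The convex function $\sqrt\kappa\,t^{-5/2}$ lies above its tangent at $t=p$. By the definition of $\kappa$, every random $F$ with finitely many values thus satisfies $\|\mathbf E\,\bar F\otimes\bar F\|\ge\mathbf E\,a(F)$. So the convex hull of the pairs $(\bar F\otimes\bar F,a(F))$ misses the open convex cone $\{(A,a):\|A\|<a\}$. The Hahn–Banach theorem gives a symmetric operator $Q$ on $L^2[0,1]$ with $\|Q\|\le1$ and
$$\langle\bar F,Q\bar F\rangle\ge a(F)\qquad\text{for every step function }F. \tag{4.6}$$
Compress $Q$ to the functions with integral zero and take the positive part. This preserves (4.6), and the result is non-zero because $a(0)>0$. After rescaling we have $Q\succeq0$, $Q1=0$ and $\|Q\|=1$.

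Embed $\mathbb R^\ell$ isometrically in $L^2[0,1]$ by $y\mapsto\sqrt\ell\,y_{\lceil\ell u\rceil}$, and let $Q_\ell$ be the compression of $Q$. Then $\|Q_\ell\|\to1$ as $\ell\to\infty$.

*Step 2: a test.* A *design* consists of $B$ disjoint blocks of lengths $\ell_b$, each with a sign. Put
$$\omega=\omega(B)=(2z+3\delta)\gamma^{-1}\sqrt{2/B}.$$
Let $\nu_b$ be a linear sequence on block $b$ with increments $\pm\sqrt{\omega/\ell_b^3}$, according to the sign. Denote restrictions to block $b$ by a subscript, and define
$$m(f)=\frac1{\sqrt{2B}}\sum_b(f_b-\nu_b)^\top Q_{\ell_b}(f_b-\nu_b),\qquad W=m(Y)-\frac1{\sqrt{2B}}\sum_b\operatorname{tr}Q_{\ell_b}.$$
In this step, limits are uniform over signals and designs as $B$ and $\min_b\ell_b$ tend to infinity.

Under $\mathbf P_f$ we have $W=W_0+m(f)+W_1$. The quadratic noise term $W_0$ does not depend on $f$ and is asymptotically standard normal by Lyapunov's theorem. The linear noise term $W_1$ is centred, with variance at most $4m(f)/\sqrt{2B}$.

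The embedding maps $f_b-\nu_b$ to $\pm\sqrt\omega\,(F(u)-\lceil\ell_bu\rceil/\ell_b)$, where $F$ has as many jumps as $f_b$. Replacing $\lceil\ell_bu\rceil/\ell_b$ by $u$ changes the seminorm defined by $Q$ by at most $\sqrt\omega/\ell_b$. By (4.6), and since $a(F)\le7\gamma/2$, the $b$-th summand in $m(f)$ is at least $\omega(a(F)-C/\ell_b)$. For $f\in\mathcal S[(p-2)B]$ the values $a(F)$ sum to at least $\gamma B$, so
$$m(f)\ge2z+3\delta-o(1).$$
Chebyshev's inequality for $W_1$ now gives $\mathbf P_f(W\le z+\delta)\le\Phi(-z-\delta)+o(1)$. Hence there is $n_0$ such that rejecting for $W\le z+\delta$ is a level $\alpha$ test of $\mathcal S[(p-2)B]$ whenever $B\ge n_0$ and all $\ell_b\ge n_0$.

*Step 3: choice of the design.* Divide the sample into $\lceil\log n\rceil$ cells of nearly equal size. In each cell, compute the least squares slope against $i/n$ from the first $\lfloor n/\log^2n\rfloor$ observations. This defines a piecewise constant estimate $\hat s$ of $g'$. Put $\hat\Lambda=\int|\hat s|^{2/3}$, and let $B$ be the largest integer with $B^3\omega(B)\le(1-2\delta)^3\hat\Lambda^3n$.

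Place $B$ blocks in the unused parts of the cells where $|\hat s|^{2/3}\ge\delta\hat\Lambda$. Give each block the length $\lfloor(\omega n^2/\hat s^2)^{1/3}\rfloor$ and the sign of $\hat s$. Set $L_n=(p-2)B+1$ if this construction is possible, $B$ and all lengths are at least $n_0$, and the test rejects. Otherwise set $L_n=0$. The design is independent of the observations in the blocks, so $L_n$ is honest for every $n$.

Under $\mathbf P_\mu$ we have $\sup|\hat s-g'|\to0$ in probability. Thus $\hat\Lambda\to\Lambda$, $B\asymp n^{2/5}$ and $\ell_b\asymp n^{3/5}$. The selected cells have room for at least $(1-\delta-o_P(1))\hat\Lambda(n/\omega)^{1/3}$ blocks, which exceeds $B$ with probability tending to one.

The increments of $\nu_b$ and $\mu_b$ have ratio $1+o_P(1)$, uniformly in $b$. Since $Q_{\ell_b}$ annihilates constants, it follows that $m(\mu)=o_P(\omega\sqrt B)=o_P(1)$. The test therefore rejects with probability tending to $\Phi(z+\delta)>1-\alpha$. Finally,
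$$\frac{(pB)^5}{n^2}\to\frac{(1-2\delta)^6\,\kappa\Lambda^6}{2(2z+3\delta)^2}\qquad\text{in probability.}$$
Taking $p$ large and $\delta$ small proves the lower bound and the second assertion. $\square$

### 4.4. Proof of Proposition 2.4 and Theorem 2.5

*Proof of Proposition 2.4.* For a system $s$ put
$$D_s=N^{-1/2}\sup_y\Big|\#\{j:Z_j\le y\}-\sum_j\Phi(y-\theta_j)\Big|.$$
Symmetrization and Doob's inequality for the simple random walk give $\mathbf ED_s\le4$. The bounded differences inequality gives $\mathbf P(D_s>4+x)\le e^{-2x^2}$. Taking $G=\sum_j\delta_{\theta_j}$, we see that $s$ accepts $k=K(\mu)$ with probability at least $1-w_{s,k}$. It remains to note that
$$\sum_sw_{s,k}\le\frac\alpha2\cdot\frac{\pi^2}3\sum_{r\ge3}r^{-2}<\alpha.\qquad\square$$

From now on we drop the index $n$ from $K_n,\lambda_n,\Delta_n,\eta_n$.

*Proof of Theorem 2.5 (1).* Fix $\delta\in(0,1)$ and a large $r$. Let $b$ be the power of two with $n\lambda/2<rb\le n\lambda$. Then each window contains at most one jump, and $N\le CK$.

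Call a jump *central* if it lies between the first $b$ and the last $b$ points of a window. Each jump is central for at least $r-2$ offsets. Choose an offset for which at least $(1-2/r)K$ jumps are central, and let $s$ be the resulting system. Put $\zeta=\Delta\sqrt{b/2}$, so that $\zeta\asymp\eta\to0$. Windows with a central jump have $\theta_j\in\zeta\mathcal A$. Other windows with a jump have $|\theta_j|\le\zeta\max_{a\in\mathcal A}|a|$. All remaining windows have $\theta_j=0$.

For $t\in(0,1]$ define
$$u(\theta)=\Big(1-\prod_{a\in\mathcal A}\Big(1-\frac{\theta}{\zeta a}\Big)\Big)e^{-\theta^2/8},\qquad\phi=2tu-t^2u^2=1-(1-tu)^2 .$$
Then $\phi\le1$ and $\phi(0)=0$. At central jumps $u(\theta_j)=1+o(1)$, and at the other jumps $u(\theta_j)$ is bounded in terms of $\mathcal A$ alone. If $r$ is large enough, then for all large $n$ and all $t\le1-\delta$
$$\sum_j\phi(\theta_j)\ge(1+\delta/2)\,tK .$$

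The functions $\theta^le^{-\theta^2/8}$ and $\theta^le^{-\theta^2/4}$ are linear combinations of derivatives of normal densities with variances $4$ and $2$. Each is therefore the convolution of $\varphi$ with a Schwartz function. Consequently $\phi=\xi*\varphi$ with
$$\|\xi'\|_{L^1}\le C(t\zeta^{-d}+t^2\zeta^{-2d}).$$

Suppose that $s$ accepts some $k$ with $t:=(k+1)/K\le1-\delta$, by means of a measure $G$. Integration by parts gives
$$k\ge\int\phi\,dG\ge\sum_j\phi(\theta_j)-(x_{s,k}+D_s)\sqrt N\,\|\xi'\|_{L^1}.$$
Dividing by $k+1=tK$, we obtain
$$\delta/2\le C\,(x_{s,k}+D_s)\,K^{-1/2}\big(\zeta^{-d}+t\zeta^{-2d}\big). \tag{4.7}$$
Since $b(k+1)/n\asymp t$, we have $x_{s,k}\le C\sqrt{\log(e+\log(1/t))}$. Hence $tx_{s,k}\le C$ and $x_{s,k}\le C\sqrt{\log\log K}$. By assumption $K^{-1/2}\zeta^{-2d}\to0$, which also gives $K^{-1/2}\zeta^{-d}=o(K^{-1/4})$. As $\mathbf ED_s\le4$, the supremum over $k$ of the right side of (4.7) tends to zero in probability, uniformly in $\mu$. So with probability tending to one, no such $k$ is accepted. $\square$

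For the converse we need two lists of jumps with equal power sums, one of which contains zeros.

**Lemma 4.3.** *There are $m\in\mathbb N$, $x\in\mathcal A^m$ and $y\in\mathbb R^m$ with $y_1=0$ and $\sum_ix_i^l=\sum_iy_i^l$ for $l=1,\dots,2d-1$.*

*Proof.* Let $H:\mathbb R^{2d}\to\mathbb R^{2d-1}$ map a vector to its first $2d-1$ power sums. Let $v$ list each element of $\mathcal A$ twice. For small $\beta>0$ the polynomial $\prod_{a\in\mathcal A}(t-a)^2-\beta$ has $2d$ distinct real roots, and by Newton's identities their image under $H$ is $H(v)$.

At a vector with distinct entries the Jacobian of $H$ has full rank, by Vandermonde's formula. So the range of $H$ contains a neighbourhood of $H(v)$. For a large integer $j$ there is thus a vector $w$ with $jH(w)=(j+1)H(v)$. Let $x$ consist of $j+1$ copies of $v$, and let $y$ consist of $2d$ zeros and $j$ copies of $w$. $\square$

*Proof of Theorem 2.5 (2).* Pass to a subsequence on which $K\eta^{4d}$ is bounded. Start at level zero and put the jumps at $n\lambda,2n\lambda,\dots,Kn\lambda$. Form $\lfloor K/m\rfloor$ groups of $m$ consecutive jumps, and give the remaining jumps a fixed height in $\Delta\mathcal A$.

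In each group, independently, let the heights be a uniformly random permutation of $\Delta x$. The signal then lies in $\mathcal S^{(n)}$. Let $\bar{\mathbf P}_1$ be the law of the data. Define $\bar{\mathbf P}_0$ in the same way with $\Delta y$. Under this second prior there are at most $K-\lfloor K/m\rfloor$ change-points.

The total rise in a group is the same constant under both priors. So the two laws differ only in the $m-1$ inner segment means of each group, and the groups are independent. After standardization these means have the form $\eta X+\varepsilon$, where $X$ lists the partial sums of the permuted vector.

A mixed moment of $X$ of order at most $2d-1$ is a symmetric polynomial of at most that degree in the entries of $x$ or $y$. It is therefore a function of the first $2d-1$ power sums, and these agree. Lemma 4.1 yields
$$1+\chi^2(\bar{\mathbf P}_0,\bar{\mathbf P}_1)\le(1+C\eta^{4d})^{K/m}\le C .$$
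Let $L$ be honest and $E=\{L\le K-\lfloor K/m\rfloor\}$. Cauchy–Schwarz gives $(1-\alpha)^2\le\bar{\mathbf P}_0(E)^2\le C\,\bar{\mathbf P}_1(E)$. Hence $\bar{\mathbf P}_1(E)$ stays bounded away from zero, and $L$ does not exhaust $\mathcal S^{(n)}$. $\square$

*Proof of Theorem 2.5 (3).* Centre a window of length $2\lfloor n\lambda/2\rfloor$ at each jump of $\mu$. These windows are disjoint. Let $\psi_1,\dots,\psi_K$ be their Haar vectors, and put $U=\sum_j\langle Y-\mu,\psi_j\rangle^2$. Under $\mu$, the statistic $U$ is chi-square with $K$ degrees of freedom.

A signal with at most $(1-\delta)K$ jumps is constant on at least $\delta K$ of the windows. Under such a signal, $U$ has non-centrality at least $\delta K\eta^2/C$, which is of larger order than $\sqrt K$. Reject if $U\le K+\sqrt{2K/\alpha}$. By Chebyshev's inequality both error probabilities are eventually at most $\alpha$. The claim follows from (2.1) and $K^*(\mu)\le K(\mu)$. $\square$

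### 4.5. Proof of Proposition 2.6

Suppose that $\{1,\dots,n\}$ is divided into $B$ blocks, on each of which $\mu$ is at distance less than $\beta$ from a constant. We may take neighbouring constants to be different. The resulting step function $u$ satisfies $T_n(Y,u)\le T_n(\varepsilon,0)+\beta$. Hence
$$\mathbf P_\mu(\hat K<B)\ge\mathbf P(M\le q-\beta), \tag{4.8}$$
and the right side tends to $1-\alpha$ as $\beta\to0$. For (1), nearly equal blocks allow $\beta^2\le Cn/B^3$, and we take $B=\min\{n,\lfloor a_nn^{1/3}\rfloor\}$.

For (2), choose integers $r\to\infty$ with $r=o(K)$ and $r^4\eta^2\to0$. Use blocks of length $rn\lambda$, the last one possibly shorter, so that $B\le CK/r$. Each block contains at most $r$ jumps, and we may take $\beta^2=Cr^3\eta^2$. Then (4.8) proves the claim for $\hat K$.

Now consider an interval count. Draw $r$ blocks independently and uniformly, independently of the noise. Let $\mu'$ be obtained by replacing $\mu$ with its average on each of them. Then $\|\mu-\mu'\|^2\le Cr^4\eta^2\to0$. So the event $E$ that $\mu'$ is non-constant on every reported interval has probability at least $1-\alpha-o(1)$, even when the data come from $\mu$.

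On $E$, each block contains at most $r$ reported intervals, and the drawn blocks contain none. If more than $B/\sqrt r$ blocks contain a reported interval, the conditional probability of $E$ given $Y$ is at most $(1-r^{-1/2})^r\to0$. Fewer than $B$ reported intervals cross a block boundary. With probability at least $1-\alpha-o(1)$, the count is therefore at most $B+\sqrt r\,B=o(K)$. $\square$
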